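\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title[Lower-boundedness without genericity]{Lower-boundedness of polynomials: a criterion without genericity and a quadratic bit complexity bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{14Q20, 68W30, 90C23}

\begin{abstract}
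Nguyen and Vu characterized the lower-boundedness of a polynomial $p$ in $n$ variables by a Sturm sequence over the field of Puiseux series, attached to a generic point of $\R^n$. We give a Sturm criterion that involves no generic choice. For integer polynomials, it requires one Sturm sequence over $\Q$, at an explicit value of a parameter.

We also reduce the problem to a signed count of the real points of two finite sets. For $p$ of even degree $d\ge4$, bit size $\tau$ and evaluation cost $L$, this gives a Monte Carlo algorithm that decides lower-boundedness in $L\tau(d-1)^{2n}(nd\log(\tau L))^{O(1)}$ bit operations, with no further assumption on $p$. The best earlier bound that we know is cubic in $d^n$ and counts operations in $\Q$ at unit cost. Non-negativity is decided within the same time.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A real polynomial $p$ in $n$ variables is \emph{lower-bounded} if its infimum over $\R^n$ is finite. Methods of global optimization such as \cite{Schw} take this property as a hypothesis, so one needs a way to test it. It never holds in odd degree, and we assume that $\deg p\le d$, where $d\geq4$ is even. When $p$ has integer coefficients, $\tau$ bounds their bit size and $L$ is the number of operations used to evaluate $p$.

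The sentence $\exists t\,\forall x\colon p(x)>t$ can be decided with $d^{O(n)}$ arithmetic operations \cite[Chapter 14]{BPR}, with an unspecified constant in the exponent. Explicit exponents come from probabilistic algorithms that compute the infimum. That of Safey El Din \cite{Saf} uses $O(n^7d^{4n})$ operations in $\Q$. That of Greuet and Safey El Din \cite{GS} uses $\widetilde O(L(\sqrt[3]{2}\,d)^{3(n+2)})$ such operations in the unconstrained case. Neither bound accounts for the length of the numbers. In the bit model, the recent algorithm of \cite{BGS} for the related task of sampling the set $\{p\neq0\}$ is essentially cubic in the B\'ezout number. The nonsingular solutions of a square system can be parametrized in quadratic time \cite{SS}, but the bound given there for isolating the real ones is again cubic.

On the geometric side, Ph\d{a}m \cite{Pham} characterized lower-boundedness by the tangencies between the level sets of $p$ and large spheres. Nguyen and Vu \cite[Theorem 5.1]{NV} turned this into a Sturm criterion over the field of Puiseux series. Their criterion requires the center of the spheres to be \emph{T-good}, meaning that the tangency values separate the tangency points. Their algorithm draws the center at random and tests it, and they leave its complexity open.

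In this paper, the spheres are replaced by the level sets of a fixed polynomial $q_0$, and we record the values of $q_0$, instead of those of $p$, at the critical points of $q_0+up$. These values are the roots of a resultant $\varphi_p(u,t)$. Let $v(p,u)$ be the Sturm count of its roots in the interval $u<t<+\infty$. Our first result (Theorem \ref{thm:criterion}) is that, for every $p$ and all large $u$,
\begin{center}
\textit{$p$ is lower-bounded exactly when $v(p,u)=0$.}
\end{center}
For integer $p$ we give explicit integers $u$ at which this holds, so that no genericity test and no infinitesimal remains. This yields a deterministic algorithm whose bit complexity is quartic in $(d+1)^n$ (Corollary \ref{cor:det}).

Our second result (Theorem \ref{thm:main}) is a Monte Carlo algorithm that decides the lower-boundedness of any $p\in\Z[x]$ in
\begin{equation}\label{eq:mainbound}
L\,\tau\,(d-1)^{2n}\,\big(nd\log(\tau L)\big)^{O(1)}
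\end{equation}
\emph{bit} operations. For quartics the exponential factor is $9^n$. To our knowledge, this is the first bit complexity bound for the problem that is less than cubic in the B\'ezout number $N=(d-1)^n$. A univariate eliminant of a critical point system has about $N$ coefficients of up to about $\tau N$ bits. Thus \eqref{eq:mainbound} is, up to $L$ and polynomial factors, the standard bound for the cost of writing down one such polynomial. Performing $N^2$ arithmetic operations on numbers of this length would already take cubic time.

Both results rest on a dichotomy: along a real branch of critical points of $q_0+up$, the ratio $q_0/u$ tends either to $0$ or to $+\infty$. A question about a limit thereby becomes a sign condition of low degree with short coefficients. The dichotomy is a penalty version of the Malgrange-type estimates behind \cite{Schw}. Perturbation by even powers goes back at least to \cite{HJ}, deformation from a system with known solutions is used in \cite{JPS}, and counting branches of a real curve by signs of Jacobians is a classical idea \cite{Sza}.

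Section \ref{sec:pre} collects the results that we quote. Section \ref{sec:tangency} proves the dichotomy and studies $\varphi_p$. Section \ref{sec:regular} reduces the count of branches to signs at finitely many points, and Section \ref{sec:signs} computes these signs. The main theorems and their applications are in Section \ref{sec:deciding}.

\section{Background and notations}\label{sec:pre}

Throughout, $x=(x_1,\dots,x_n)$, $D\ge4$ is an even integer, and $N=(D-1)^n$. We write $|z|$ for the maximum norm of a vector, $\|f\|$ for the sum of the moduli of the coefficients of a polynomial, and $f_D$ for its homogeneous part of degree $D$. Logarithms are to base $2$, and $\log^+=\max(\log,0)$.

In complexity statements, $p\in\Z[x]$ has degree at most $D$ and $\|p\|\le2^\tau$, with $\tau\ge2$. It is given by a division-free straight-line program of length $L\geq1$ whose constants are integers of at most $\tau$ bits. We write $A\prec A'$ if
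\[A\le A'\,\big(nD\log(\tau L)\big)^{\kappa}\]
for an effective absolute constant $\kappa$. In particular $\log N\prec1$. If $p$ is given as a list of $L'$ terms, one can take $L\prec L'$.

Probabilistic routines are stopped when they exceed their time bound. Random integers and primes of $\prec1$ bits are drawn by rejection sampling, with negligible probability of failure.

\subsection{Resultants}
Let $f_1,\dots,f_n\in\C[x]$ have degree at most $D-1$, and let $f_0$ have degree at most $e$, where $e\ge1$. We denote by $\Res_e(f_1,\dots,f_n,f_0)$ the resultant of their homogenizations in these degrees. It is an integer polynomial in the coefficients, homogeneous of degree $N$ in those of $f_0$ and of degree $e(D-1)^{n-1}$ in those of each other $f_i$. It vanishes if the $n+1$ polynomials have a common zero.

Let $\rho$ be the resultant of the parts of degree $D-1$ of $f_1,\dots,f_n$. If $\rho\ne0$, then $f_1,\dots,f_n$ have $N$ common zeros $z$, counted with multiplicity, and
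\begin{equation}\label{eq:poisson}
\Res_e(f_1,\dots,f_n,f_0)=\rho^{e}\prod_z f_0(z).
\end{equation}
See \cite[Chapter 3]{CLO}. By \cite[Lemma 1.3]{Som}, one always has
\begin{equation}\label{eq:sombra}
|\Res_e(f_1,\dots,f_n,f_0)|\le\|f_0\|^N\prod_{i=1}^n\|f_i\|^{e(D-1)^{n-1}}.
\end{equation}

\subsection{Zero-dimensional parametrizations}
Let $Z\subset\C^{n+1}$ be a finite set defined over $\Q$, and let $\lambda$ be a rational linear form that \emph{separates} $Z$, that is, is injective on it. The associated \emph{parametrization} consists of the following polynomials in $\Q[T]$:
\[
\chi(T)=\prod_{z\in Z}(T-\lambda(z)),\qquad w_i(T)=\chi(T)\sum_{z\in Z}\frac{z_i}{T-\lambda(z)}\quad(1\le i\le n+1).
\]
Thus $z_i=w_i(\lambda(z))/\chi'(\lambda(z))$. The \emph{height} of a rational polynomial is the largest bit size among the least common denominator of its coefficients and the corresponding numerators.

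We call a polynomial $f\in\Z[x,u]$ constructed from the input \emph{small} if $\deg f\prec1$, $\log^+\|f\|\prec\tau$, and $f$ comes with a program of length $\prec L$ with constants of $\prec\tau$ bits. Partial derivatives of small polynomials are small. So are determinants of order at most $n+1$ with small entries \cite{Ber}.

\begin{theorem}[{\cite[Theorem 1, Propositions 3 and 4]{SS}}]\label{thm:SS}
Let $G_1,\dots,G_n,f$ be small, each $G_i$ having degree at most $D-1$ in $x$ and at most $1$ in $u$. Let $Z\subset\C^{n+1}$ be the set of their common zeros at which the Jacobian matrix is invertible.
\begin{itemize}
\item[(i)] One has $\sharp Z\prec N$. The parametrization associated with any separating form with integer coefficients of $\prec1$ bits has height $\prec\tau N$.
\item[(ii)] There is an algorithm using $\prec L\tau N^2$ bit operations that returns, with probability at least $21/32$, a parametrization of $Z$ of height $\prec\tau N$. Otherwise it fails or returns a parametrization of smaller degree.
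\end{itemize}
\end{theorem}

This is the case of two blocks of variables, $x$ and $u$, of the cited results. They are stated in terms of a multihomogeneous B\'ezout number $\mathcal C$ and a height bound $\mathcal H$, and the running time is $\prec L\tau+L\mathcal C\mathcal H$. Since the second block is a single variable, each of $\mathcal C,\mathcal H$ is a sum of $O(n^2)$ products, and $\mathcal C\prec N$, $\mathcal H\prec\tau N$.

\subsection{Univariate polynomials}
Here $\widetilde O$ hides logarithmic factors.

\begin{theorem}\label{thm:univ}
Let $P$ be a univariate polynomial of degree $M$. There are deterministic algorithms for the following tasks.
\begin{itemize}
\item[(i)] \textup{\cite{Pan}} If $P$ is monic with all roots in the unit disc and $\beta\ge M\log M$, compute $\tilde\eta_1,\dots,\tilde\eta_M$ with $\|P-\prod_j(T-\tilde\eta_j)\|\le2^{-\beta}\|P\|$ in $\widetilde O(M\beta)$ bit operations.
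\item[(ii)] \textup{\cite{KS}} If $\|P\|\le2^\beta$ and $\beta\ge M$, evaluate $P$ at $O(M)$ points of the unit disc, with error at most $2^{-\beta}$, in $\widetilde O(M\beta)$ bit operations.
\item[(iii)] \textup{\cite{SM}} If $P\in\Z[T]$ is square-free of height at most $\beta$, isolate its real roots in $\widetilde O(M^3+M^2\beta)$ bit operations.
\end{itemize}
\end{theorem}

\section{Properties of tangency points and values}\label{sec:tangency}

\subsection{Tangency points with respect to a gauge}
\begin{definition}
A polynomial $p\in\R[x]$ is \emph{admissible} if $\deg p\le D$ and $p_D$ is non-negative on $\R^n$. A \emph{gauge} is a polynomial $q\in\R[x]$ of degree $D$ such that $q_D$ is positive definite.
\end{definition}

Every $p$ is admissible once $D>\deg p$. The case $D=\deg p$ is needed only to obtain the base $d-1$ in \eqref{eq:mainbound}. For an admissible $p$ and a gauge $q$, put
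\[F(x,u)=q(x)+up(x),\qquad G=\nabla_xF,\qquad J=\det\nabla_x^2F.\]
The elements of $\Gamma(u)=\{x\in\R^n\mid G(x,u)=0\}$ are the \emph{tangency points} of $p$ and $q$ with multiplier $u$. For $g\in\R[x,u]$, let
\[\nu_g(u)=\sharp\{x\in\Gamma(u)\mid g(x,u)>0\}\in\{0,1,\dots,\infty\}.\]

\begin{lemma}\label{lm:proper}
For $u\ge0$, the function $F(\cdot,u)$ attains its minimum. For $K>0$, the set $\{(x,u)\mid 0\le u\le K,\ x\in\Gamma(u)\}$ is compact.
\end{lemma}
\begin{proof}
We have $q_D+up_D\ge q_D\ge c|x|^D$ for some $c>0$. By Euler's identity, both $F$ and $\langle x,G\rangle$ are at least $c|x|^D-O(|x|^{D-1})$ as $|x|\to\infty$, uniformly for $0\le u\le K$.
\end{proof}

\begin{lemma}\label{lm:dichotomy}
Let $x(u)\in\Gamma(u)$ be a semi-algebraic map defined for large $u$, and let $\mu(u)=F(x(u),u)/u$. As $u\to+\infty$, one of the following holds:
\begin{itemize}
\item[(i)] $\mu$ has a finite limit and $q(x(u))/u\to0$;
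\item[(ii)] $\mu\to-\infty$ and $q(x(u))/u\to+\infty$.
\end{itemize}
\end{lemma}
\begin{proof}
For large $u$, the functions $x(u)$ and $\mu(u)$ are given by convergent Puiseux series in $1/u$. Since $\mu=p(x(u))+q(x(u))/u$ and $G(x(u),u)=0$, the chain rule gives
\[u\mu'(u)=-q(x(u))/u.\]
If $\mu$ is bounded, then the series $u\mu'$ contains only negative powers of $u$, and (i) holds. Otherwise $\mu\sim cu^\alpha$ with $c\neq0$ and $\alpha>0$, so $q(x(u))/u\sim-c\alpha u^\alpha$. As $q$ is lower-bounded, $c<0$, and (ii) holds.
\end{proof}

\begin{proposition}\label{prop:sign}
Let $p$ be admissible and let $q$ be a gauge.
\begin{itemize}
\item[(i)] If $p$ is lower-bounded, then $\nu_{q-u}(u)=0$ for all large $u$. Otherwise $\nu_{q-u}(u)>0$ for all large $u$.
\item[(ii)] Suppose $q>0$ on $\R^n$. If $p$ is non-negative, then $\nu_{-F}(u)=0$ for all large $u$. Otherwise $\nu_{-F}(u)>0$ for all large $u$.
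\end{itemize}
\end{proposition}
\begin{proof}
(i) Suppose that the semi-algebraic set $\{u\mid\nu_{q-u}(u)>0\}$ is unbounded above. It then contains a half-line, on which we can choose $x(u)\in\Gamma(u)$ semi-algebraically with $q(x(u))>u$. Case (ii) of Lemma \ref{lm:dichotomy} applies, and $p(x(u))\le\mu(u)\to-\infty$.

Conversely, suppose that $p$ is not lower-bounded. Choose a minimizer $x(u)$ of $F(\cdot,u)$ semi-algebraically. Then $\limsup\mu(u)\le p(y)$ for every $y\in\R^n$, so $\mu\to-\infty$. By Lemma \ref{lm:dichotomy}, $q(x(u))>u$ for all large $u$.

(ii) If $p\ge0$, then $F>0$ for $u\ge0$. If $p(y)<0$, then for large $u$ we have $F(y,u)<0$, so $F(\cdot,u)$ is negative at its minimizers.
\end{proof}

\subsection{A tangency value polynomial that is always square-free}\label{subsec:phi}
In this subsection the gauge is
\[q_0(x)=\sum_{i=1}^nD^i\,(x_i^D-Dx_i).\]

\begin{definition}
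The \emph{tangency value polynomial} of $p$ is
\[\varphi_p(u,t)=\Res_D(G_1,\dots,G_n,t-q_0)\in\R[u,t].\]
Let $\Delta_p(u)$ be the Sylvester resultant in $t$ of $\varphi_p$ and $\partial\varphi_p/\partial t$, taken in degrees $N$ and $N-1$. Following the terminology of \cite{NV}, we call $u\in\R$ \emph{T-good} for $p$ if $\Delta_p(u)\neq0$.
\end{definition}

The polynomial $\varphi_p$ has degree at most $N$ in $t$ and at most $2nN$ in $u$. The coefficient of $t^N$ is $\rho(u)^D$, with $\rho$ as in \eqref{eq:poisson}.

\begin{lemma}\label{lm:real}
If $u$ is T-good, then $q_0$ maps $\Gamma(u)$ bijectively onto the set of real roots of $\varphi_p(u,\cdot)$.
\end{lemma}
\begin{proof}
We have $\rho(u)\ne0$, and $\varphi_p(u,\cdot)$ has $N$ distinct roots. By \eqref{eq:poisson}, $q_0$ maps the complex zeros of $G(\cdot,u)$ bijectively onto these roots. As in \cite{NV}, this bijection commutes with conjugation, which proves the claim.
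\end{proof}

The next result replaces the genericity argument of \cite{NV}. It suffices to check T-goodness at $u=0$, where $p$ plays no role.

\begin{proposition}\label{prop:good}
The number $\delta=\Delta_p(0)$ is a nonzero integer that depends only on $n$ and $D$, and $\varphi_p(0,0)\neq0$. Hence all but finitely many $u$ are T-good. If $p\in\Z[x]$, then every positive integer that does not divide $\delta$ is T-good.
\end{proposition}
\begin{proof}
At $u=0$ we have $G_i=D^{i+1}(x_i^{D-1}-1)$, so $\rho(0)\neq0$. The zeros are the $N$ vectors $\zeta$ of $(D-1)$-th roots of unity, and $q_0(\zeta)=(1-D)\sum_iD^i\zeta_i$. This value is nonzero because $\sum_{i<n}D^i<D^n$.

Let $\zeta\ne\zeta'$, and let $k$ be the last index at which they differ. Then $|\zeta_k-\zeta_k'|\ge2\sin\frac{\pi}{D-1}\ge\frac4{D-1}$, whereas $|\sum_{i<k}D^i(\zeta_i-\zeta_i')|<\frac{2D^k}{D-1}$. Hence the $N$ values are distinct and $\delta\ne0$. Finally, if $p\in\Z[x]$, then $\Delta_p\in\Z[u]$, and every integer root of $\Delta_p$ divides its constant term $\delta$.
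\end{proof}

\section{The property of being regular}\label{sec:regular}

The polynomial $\varphi_p$ has about $N^2$ coefficients of up to about $\tau N$ bits, so we cannot afford to compute it within the bound \eqref{eq:mainbound}. Instead, we start from $\nu_g(0)$ and add up the jumps of $\nu_g$. This requires neither $\varphi_p$ nor a large value of $u$.

\subsection{Definition and a counting formula}
Let $p$ be admissible. We consider
\begin{equation}\label{eq:gauge}
q=\sum_{i=1}^n\big(x_i^D+bx_i^2+a_ix_i\big)+c\quad(b>0),\qquad g\in\{q-u,\,-F\}.
\end{equation}
For $f\in\C[x,u]$, put
\[Wf=\det\frac{\partial(G_1,\dots,G_n,f)}{\partial(x_1,\dots,x_n,u)}.\]
Then $W$ is a polynomial vector field with $WG_i=0$ and $Wu=J$. In $\C^{n+1}$, define
\[Z_1=\{G=0,\ J=0\},\qquad Z_2=\{G=0,\ g=0\}.\]
Let $Z_i^+$ be the set of real points of $Z_i$ with $u>0$.

\begin{definition}
The pair $(q,g)$ is \emph{regular} if $q>0$ on $\R^n$, the polynomials $WJ$ and $g$ have no zero on $Z_1$, and $Wg$ has no zero on $Z_2$.
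\end{definition}

In this case $Z_1$ and $Z_2$ are disjoint. They consist of nonsingular solutions of their defining systems, so they are finite.

\begin{proposition}\label{prop:count}
If $(q,g)$ is regular, then for all large $u$,
\begin{equation}\label{eq:count}
\nu_g(u)=\nu_g(0)+2\sum_{z\in Z_1^+,\ g(z)>0}\sign WJ(z)+\sum_{z\in Z_2^+}\sign\big(J(z)\,Wg(z)\big).
\end{equation}
Moreover $\nu_{q-u}(0)=1$ and $\nu_{-F}(0)=0$.
\end{proposition}
\begin{proof}
The Hessian matrix of $q$ is positive definite everywhere. Hence $\Gamma(0)$ is one point, at which $J>0$ and $g=\pm q\neq0$. This gives $\nu_g(0)$.

Fix $u_0\ge0$. The points of $\Gamma(u_0)$ with $J\neq0$ are isolated and $Z_1$ is finite, so the semi-algebraic set $\Gamma(u_0)$ is finite. By Lemma \ref{lm:proper}, any neighbourhood of $\Gamma(u_0)$ contains $\Gamma(u)$ for all $u\geq0$ close to $u_0$. The jump of $\nu_g$ across $u_0$ is therefore a sum of local contributions of the points $z=(x,u_0)$ with $x\in\Gamma(u_0)$.

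If $J(z)\neq0$, then near $z$ the real curve $G=0$ is a graph over the $u$-axis, along which $dg/du=Wg/J$. The contribution is $0$ if $g(z)\ne0$, and it is $\sign(J\,Wg)(z)$ if $g(z)=0$. In particular $\nu_g(u)=\nu_g(0)$ for small $u>0$.

If $J(z)=0$, then $WJ(z)\neq0$. The curve is thus smooth at $z$ and is locally parametrized by the flow of $W$, with $\dot u=0$ and $\ddot u=WJ(z)$ at $z$. As $u$ increases through $u_0$, two points appear if $WJ(z)>0$ and two points disappear if $WJ(z)<0$. Since $g(z)\ne0$, they are counted by $\nu_g$ exactly when $g(z)>0$. Summing the contributions gives \eqref{eq:count}.
\end{proof}

\subsection{Genericity of regularity}
\begin{proposition}\label{prop:generic}
Let $S=300n^2D^{n+2}$. Draw $b,a_1,\dots,a_n$ and $c-nS^2$ independently and uniformly from $\{1,\dots,S\}$. For either choice of $g$, the pair $(q,g)$ is regular with probability at least $99/100$.
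\end{proposition}
\begin{proof}
We have $q>0$ because $bx_i^2+a_ix_i\ge-S^2/4$. Note that $J$ and $W$ do not depend on $a$ or $c$, and that
\[\deg G_i\le D,\qquad\deg J\le nD,\qquad\deg WJ,\ \deg Wg\le2nD.\]
We use the B\'ezout inequality and the degree bounds of \cite{Hei}, where the degree of a variety is the sum of the degrees of its irreducible components.

\textbf{Claim 1:} \emph{$J$ is square-free in $\C[x,u]$ for all but at most $n^2$ values of $b$.}

The polynomial $J(x,0)=\prod_i\big(D(D-1)x_i^{D-2}+2b\big)$ is square-free, and its degree $n(D-2)$ equals $\deg_xJ$. Hence each factor of $J$ keeps its degree in $x$ at $u=0$, and a repeated irreducible factor must be of the form $u-u^*$. Then $J(\cdot,u^*)$ vanishes identically. So does its top-degree part $\det\nabla^2(\sum_ix_i^D+u^*p_D)$, which leaves at most $n$ values of $u^*$, independent of $b$. For each of them, $J(0,u^*)=\det(2bI+u^*\nabla^2p(0))$ vanishes for at most $n$ values of $b$.

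\textbf{Claim 2:} \emph{If $J$ is square-free, then the vectors $a$ for which $WJ$ has a zero on $Z_1$ lie in a hypersurface of degree at most $2n^2D^{n+2}$.}

Write $G=G^0+a$ and $Y=\{J=WJ=0\}$. The vectors in question form the set $-G^0(Y)$. A component of $Y$ of dimension less than $n$ has an image that is not dense. A component of dimension $n$ is a component of $\{J=0\}$. At its general point $dJ\ne0$, because $J$ is square-free, and the tangent space is $\ker dJ$. The equation $WJ=0$ says that $dG^0$ is not injective on this space, so the image again has dimension less than $n$.

Thus the Zariski closure of $-G^0(Y)$ is a proper subvariety of $\C^n$. It is the closure of a projection of $\{(x,u,a)\mid G=0,\ J=WJ=0\}$, so its degree is at most $D^n\cdot nD\cdot2nD$. It therefore lies in a hypersurface of at most this degree.

\textbf{Claim 3:} \emph{If $WJ$ has no zero on $Z_1$, then $(q,g)$ is regular for all but at most $3nD^{n+1}$ values of $c$.}

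Write $g=g^0\pm c$. The polynomials $g^0,G,J,Wg$ do not depend on $c$. On $\{G=0\}$, the functions $Wu=J$ and $WJ$ have no common zero. Hence $\{G=0\}$ is a smooth curve whose tangent lines are spanned by $W$. It follows that $g^0$ is constant on each irreducible component of $\{G=0,\ Wg=0\}$. There are at most $2nD^{n+1}$ such components, and $Z_1$ has at most $nD^{n+1}$ points. Each component and each point excludes one value of $c$.

By the three claims and the Schwartz--Zippel lemma, the probability of failure is at most $(n^2+2n^2D^{n+2}+3nD^{n+1})/S\le1/100$.
\end{proof}

\section{Signs at the real solutions}\label{sec:signs}

Let $G_1,\dots,G_n,f$ and $Z$ be as in Theorem \ref{thm:SS}, and put $M=\sharp Z$. Applying Theorem \ref{thm:univ}(iii) to a parametrization would cost about $\tau N^3$ bit operations. We save a factor $N$ by estimating the distances between the points of $Z$ from the system itself, and then choosing a linear form that does not shrink them much.

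\subsection{Aggregate bounds}
For $z\in Z$, let $s(z)$ be the minimum of $1$ and of the distances $|z-z'|$ with $z'\in Z\setminus\{z\}$. Bounding $s(z)$ through the Jacobian matrix is a standard device; see \cite{Ded}.

\begin{lemma}\label{lm:aggregate}
Let $k$ be a small polynomial. Each of the following sums is $\prec\tau N$:
\[\sum_{z\in Z}\log^+|z|,\qquad\sum_{z\in Z,\ k(z)\ne0}\log^+\frac1{|k(z)|},\qquad\sum_{z\in Z}\log\frac1{s(z)}.\]
The rational number $\prod_{z\in Z}k(z)$ has height $\prec\tau N$.
\end{lemma}
\begin{proof}
Let $h$ be the absolute logarithmic Weil height \cite[Chapter 1]{BG}. By avoiding at most $(n+2)M^2$ hyperplanes, we find an integer form $\lambda$ with coefficients of $\prec1$ bits such that $\lambda,\lambda+z_1,\dots,\lambda+z_{n+1}$ all separate $Z$. The sum of the heights of the roots of a primitive integer polynomial is the logarithm of its Mahler measure. So Theorem \ref{thm:SS}(i) and the inequality $h(z_i)\le h(\lambda(z))+h(\lambda(z)+z_i)+1$ give $\sum_z\sum_ih(z_i)\prec\tau N$. Since
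\[h(k(z))\le\log^+\|k\|+\deg k\,\sum_ih(z_i),\]
we also have $\sum_zh(k(z))\prec\tau N$, which proves the last assertion. For a family of nonzero algebraic numbers $\alpha$ that is stable under conjugation over $\Q$, one has $\sum\log^+|\alpha|^{\pm1}\le\sum h(\alpha)$. This bounds the first two sums.

For the third sum, put $m=n+1$ and let $A$ be the Jacobian matrix of $(G,f)$. Let $K_z\ge1$ bound the first and second partial derivatives of $(G,f)$ on the polydisc of radius $1$ about $z$. We can take $\log K_z\prec\tau+\log^+|z|$. If $z'\in Z$ and $0<|z'-z|\le1$, then Taylor's formula gives $|A(z)(z'-z)|\le m^2K_z|z'-z|^2$. By Cramer's rule,
\[|z'-z|\ge\frac{|\det A(z)|}{m^2\,m!\,K_z^m}.\]
It remains to sum the logarithms and apply the first two bounds with $k=\det A$.
\end{proof}

\subsection{Computing the signs}
The proof below uses linear forms that preserve distances approximately, as in \cite{BS}, and isolates roots from an approximate factorization, as in \cite{MSW}. The gain comes from \eqref{eq:r}, whose right-hand side depends on only one of the two points.

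\begin{proposition}\label{prop:signs}
Given a bounded number of small polynomials, one can list their sign vectors at all real points of $Z$ in $\prec L\tau N^2$ bit operations, with error probability at most $1/20$.
\end{proposition}
\begin{proof}
\textbf{Step 1:} \emph{Choice of a linear form.}
Run the algorithm of Theorem \ref{thm:SS}(ii) five times and keep an output of largest degree. It parametrizes $Z$, except with probability less than $1/100$. We may assume $M\ge1$.

Draw the coefficients $\lambda_i$ of a new form $\lambda$ uniformly from $\{1,\dots,100M^2\}$. Given $z\ne z'$, choose $i$ with $|z_i-z_i'|=|z-z'|$. When the other coefficients are fixed, at most one integer $\lambda_i$ gives $|\lambda(z-z')|<|z-z'|/2$. Next draw $\xi$ uniformly from $\{1,\dots,400M\}$, and put $y_z=\lambda(z)-\xi$. For each $z$, at most four integers $\xi$ give $|y_z|<2$. Thus, except with probability $2/100$,
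\begin{equation}\label{eq:y}
|y_z-y_{z'}|\ge|z-z'|/2\quad\text{and}\quad|y_z|\ge2\qquad\text{for all }z,z'\in Z.
\end{equation}

\textbf{Step 2:} \emph{The parametrization $(\chi,w_i)$ associated with $\lambda$.}
Consider the denominators of the old and new parametrizations, the numerators of the discriminants of their first polynomials, and the numerator of the product over $Z$ of the Jacobian determinants. The product of these integers is nonzero and has $\prec\tau N^2$ bits. Except with probability $1/100$, it is not divisible by a prime $\ell>M$ drawn from a suitable range of integers with $\prec1$ bits.

The old parametrization presents the coordinate algebra of $Z$ modulo $\ell$ as a quotient of $\mathbb F_\ell[T]$ of dimension $M$. There we compute $\Tr(\lambda^j)$ and $\Tr(z_i\lambda^j)$, for $j\le M$, in $\prec M^2$ operations. Newton's identities and the expansion $w_i/\chi=\sum_{j\geq0}\Tr(z_i\lambda^j)T^{-j-1}$ give $(\chi,w_i)$ modulo $\ell$.

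Both $\chi'$ and the Jacobian matrix are invertible modulo $(\ell,\chi)$. The global Newton iteration of \cite[Section 4]{GLS} therefore applies. It doubles the $\ell$-adic precision of the parametrization with $\prec L$ operations on polynomials of degree $O(M)$. By Theorem \ref{thm:SS}(i), a precision of $\prec\tau N$ bits allows rational reconstruction. This step costs $\prec L\tau N^2$ bit operations.

\textbf{Step 3:} \emph{Approximation of the roots.}
Put $\eta_z=1/y_z$, so that $|\eta_z|\le1/2$. Let $w_0=\chi'$ and
\[P(T)=\prod_{z\in Z}(T-\eta_z),\qquad V_i(T)=T^{M-1}w_i(\xi+1/T)\quad(0\le i\le n+1).\]
These polynomials have height $\prec\tau N$. They are obtained by fast Taylor shifts and reversals in $\prec\tau N^2$ bit operations. For $z\neq z'$, the inequalities \eqref{eq:y} give
\begin{equation}\label{eq:r}
|\eta_z-\eta_{z'}|\ge\frac{|y_z-y_{z'}|}{|y_{z'}|\,(|y_{z'}|+|y_z-y_{z'}|)}\ge\frac{s(z')}{4|y_{z'}|^2}.
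\end{equation}
The right-hand side is at most $1$. By Lemma \ref{lm:aggregate}, its product over all $z'\in Z$ is at least $2^{-E}$, for a computable integer $E$ with $M\log M\le E\prec\tau N$. Consequently, for every $z$,
\begin{equation}\label{eq:E}
\prod_{z'\ne z}|\eta_z-\eta_{z'}|\ge2^{-E},\qquad|\eta_z-\eta_{z'}|\ge2^{-E}\quad(z'\ne z).
\end{equation}

Let $E+3\le\beta\prec\tau N$ and $\varepsilon=2^{-\beta}$. The discs of radius $\varepsilon$ about the $\eta_z$ are disjoint and lie in the unit disc. By \eqref{eq:E}, on their boundaries we have $|P|\ge\varepsilon2^{-E-M}$. Apply Theorem \ref{thm:univ}(i) with precision $\beta+E+2M+1$. Since $\|P\|\le2^M$, Rouch\'e's theorem shows that each disc contains exactly one computed root $\tilde\eta_z$. The cost is $\prec\tau N^2$.

Since $\lambda$ separates $Z$, the point $z$ is real if and only if $\eta_z$ is real. If it is not, then \eqref{eq:E} with $z'=\bar z$ gives $|\operatorname{Im}\eta_z|\ge4\varepsilon$. Hence $z$ is real if and only if $|\operatorname{Im}\tilde\eta_z|\le\varepsilon$.

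\textbf{Step 4:} \emph{Evaluation.}
We have $z_i=V_i(\eta_z)/V_0(\eta_z)$, and
\[|V_0(\eta_z)|=\prod_{z'\ne z}|y_{z'}|\,|\eta_z-\eta_{z'}|\ge2^{-E}.\]
On the unit disc, the $V_i$ and their derivatives are bounded by numbers of $\prec\tau N$ bits. Hence, for any prescribed $\gamma\prec\tau N$, a suitable $\beta\prec\tau N$ and Theorem \ref{thm:univ}(ii) give dyadic approximations of all real $z$ within $2^{-\gamma}$, in $\prec\tau N^2$ bit operations.

Let $k$ be one of the given polynomials. By Lemma \ref{lm:aggregate}, there is a computable $E'\prec\tau N$ such that $k(z)=0$ or $|k(z)|\ge2^{-E'}$, and such that $k$ is $2^{E'}$-Lipschitz within distance $1$ of $z$. With $\gamma=2E'+2$, the value of $k$ at the approximation determines $\sign k(z)$. Up to a known power of $2$, this value is an integer of $\prec\tau N$ bits. We find it by running the program for $k$ modulo a sufficiently large odd integer of $\prec\tau N$ bits. The cost is $\prec L\tau N$ per point, hence $\prec L\tau N^2$ in all. The probabilities of failure add up to less than $1/20$.
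\end{proof}

\section{Deciding lower-boundedness}\label{sec:deciding}

\subsection{A necessary and sufficient condition}
We return to the gauge $q_0$ and the notation of Section \ref{subsec:phi}. Let $v(p,u)$ be the number of sign changes of the Sturm sequence of $\varphi_p(u,\cdot)$ at $t=u$, minus the number at $t=+\infty$.

\begin{theorem}\label{thm:criterion}
Let $p\in\R[x]$ be admissible, for instance any polynomial of degree less than $D$. For all sufficiently large $u$, the following are equivalent:
\begin{itemize}
\item[(i)] $p$ is lower-bounded;
\item[(ii)] $v(p,u)=0$.
\end{itemize}
If $p\in\Z[x]$, the equivalence holds for every integer $u$ that does not divide $\delta$ and exceeds
\[U=\big(4D^{n+1}+D\|p\|\big)^{n(n+2)N}.\]
\end{theorem}
\begin{proof}
Put
\[R_1(u)=\varphi_p(u,u),\qquad R_2(u)=\Res_{n(D-2)}(G_1,\dots,G_n,J).\]
Proposition \ref{prop:good} gives $R_1(0)\ne0$. Also $R_2(0)\ne0$ by \eqref{eq:poisson}, because the critical points of $q_0$ are nondegenerate. Let $U'\ge0$ be an upper bound for the real roots of $R_1R_2$.

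Neither $q_0-u$ nor $J$ vanishes on the set $\{(x,u)\mid u>U',\ x\in\Gamma(u)\}$. By the implicit function theorem and Lemma \ref{lm:proper}, this set is a finite covering of $(U',+\infty)$, and $q_0-u$ has constant sign on each sheet. So $\nu_{q_0-u}$ is constant on $(U',+\infty)$. By Proposition \ref{prop:sign}, the constant is zero if and only if $p$ is lower-bounded. For T-good $u>U'$, Lemma \ref{lm:real} and Sturm's theorem give $v(p,u)=\nu_{q_0-u}(u)$. In view of Proposition \ref{prop:good}, it remains to show that one can take $U'=U$ when $p\in\Z[x]$.

Let $B=4D^{n+1}+D\|p\|$. For complex $u,t$ of modulus $1$, the norms as polynomials in $x$ satisfy
\[\|G_i\|\le B,\qquad\|t-q_0\|\le B,\qquad\|J\|\le(DB)^n\le B^{2n}.\]
Then \eqref{eq:sombra} gives
\begin{equation}\label{eq:torus}
|\varphi_p(u,t)|\le B^{(2n+1)N}\le U,\qquad|R_2(u)|\le B^{(2n+n^2)N}=U.
\end{equation}
The roots of a nonzero integer polynomial are bounded in modulus by its Mahler measure, hence by its maximum on the unit circle. So all roots of $R_1$ and $R_2$ have modulus at most $U$.
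\end{proof}

For real coefficients, one can avoid choosing $u$ by computing the Sturm sequence over $\R(u)$ and taking signs as $u\to+\infty$. This amounts to setting $u=1/\varpi$ with $\varpi$ a positive infinitesimal, as in the framework of \cite{NV}.

\begin{example}
Let $n=1$, $D=4$ and $p=x$. Then $q_0=4x^4-16x$, the critical points satisfy $x^3=1-u/16$, and
\[\varphi_p(u,t)=64\big(1024\,t^3-(u-16)(u+48)^3\big).\]
For $u\ge1040$ the only real root exceeds $u$. Thus $v(p,u)=1$, as expected.
\end{example}

\begin{corollary}\label{cor:det}
The lower-boundedness of $p\in\Z[x]$ of degree at most $d$ can be decided deterministically in $\prec\tau N^3(L+N)$ bit operations, where $D=d+2$ and $N=(d+1)^n$.
\end{corollary}
\begin{proof}
Since $\deg p<D$, the resultant $\rho$ is a power of $D$ independent of $u$. Let $\omega$ be a primitive $(D-1)$-th root of unity. The Hessian matrix of $q_0$ at each critical point $\zeta$ is invertible over $\Z[\omega,\frac1{D(D-1)}]$. So $\zeta$ lifts to a power series solution $x_\zeta(u)$ of $G=0$ over this ring, and \eqref{eq:poisson} gives
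\[\varphi_p(u,t)=\rho^D\prod_\zeta\big(t-q_0(x_\zeta(u))\big).\]
By \eqref{eq:torus}, the coefficients of $\varphi_p$ are integers of modulus at most $U$. It therefore suffices to compute modulo $u^{2nN+1}$ and modulo the integer $1+2D(D-1)U$. Newton's iteration for the $N$ series, followed by a product tree, takes $\prec LN^2$ ring operations of $\prec\tau N$ bit operations each.

The integer $\delta$ has $\prec N^2$ bits, and the least positive integer $j$ not dividing it is $O(\log(2|\delta|))$. Both are found in $\prec N^4$ bit operations. Take $u=jU$. The polynomial $\varphi_p(u,u+T^2)$ has degree $2N$ and height $\prec\tau N^2$, and Horner's rule computes it in $\prec\tau N^4$ bit operations. It is square-free, because $u$ is T-good and $R_1(u)\ne0$, and it has $2v(p,u)$ real roots. Theorem \ref{thm:univ}(iii) counts them in $\prec\tau N^4$ bit operations.
\end{proof}

\subsection{An algorithm of quadratic bit complexity}
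From now on $D=d$. We first treat admissible polynomials.

\begin{algorithm}\caption{Testing an admissible polynomial}\label{alg:adm}
\begin{flushleft}
\textbf{Input:} an admissible $p\in\Z[x]$ and a property, either lower-boundedness or non-negativity

\textbf{Output:} a Boolean value indicating whether $p$ has the property
\end{flushleft}
\begin{itemize}
\item[\rm 1:] Draw the gauge $q$ in \eqref{eq:gauge} as in Proposition \ref{prop:generic}
\item[\rm 2:] Set $g=q-u$ for lower-boundedness and $g=-F$ for non-negativity
\item[\rm 3:] Using Proposition \ref{prop:signs}, compute the signs of $u,g,WJ$ at the real points of $Z_1$, and those of $u,J,Wg$ at the real points of $Z_2$
\item[\rm 4:] Return \texttt{true} if the right-hand side of \eqref{eq:count} is zero, and \texttt{false} otherwise
\end{itemize}
\end{algorithm}

\textit{Correctness}. If $(q,g)$ is regular and Step 3 succeeds, then the output of Algorithm \ref{alg:adm} is correct by Propositions \ref{prop:sign} and \ref{prop:count}. The error probability is at most $1/100+2/20<1/4$.

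\textit{Complexity}. The coefficients of $q$ have $\prec1$ bits. Hence $G_i,J,g,WJ,Wg$ are small, and Proposition \ref{prop:signs} applies with $f=J$ and with $f=g$. The cost is $\prec L\tau N^2$ bit operations.

To remove the admissibility assumption, put
\[p^{[k]}=p_d(x_1,\dots,x_k,1,0,\dots,0)\in\Z[x_1,\dots,x_k],\qquad0\le k\le n-1.\]

\begin{algorithm}\caption{Deciding lower-boundedness}\label{alg:main}
\begin{flushleft}
\textbf{Input:} $p\in\Z[x]$ of degree at most $d$

\textbf{Output:} a Boolean value indicating whether $p$ is lower-bounded
\end{flushleft}
\begin{itemize}
\item[\rm 1:] If the integer $p^{[0]}$ is negative, return \texttt{false}
\item[\rm 2:] For $k=1,\dots,n-1$, test the non-negativity of $p^{[k]}$ by Algorithm \ref{alg:adm}, and return \texttt{false} at the first negative answer
\item[\rm 3:] Test the lower-boundedness of $p$ by Algorithm \ref{alg:adm} and return the answer
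\end{itemize}
\end{algorithm}

\textit{Description}. In Algorithm \ref{alg:main}, each test takes the majority of $O(\log(2n))$ independent runs, so that it errs with probability at most $1/(3n)$.

\begin{theorem}\label{thm:main}
Let $d\ge4$ be even. For every $p\in\Z[x]$ of degree at most $d$, Algorithm \ref{alg:main} decides whether $p$ is lower-bounded, with error probability at most $1/3$, in
\[L\,\tau\,(d-1)^{2n}\,\big(nd\log(\tau L)\big)^{O(1)}\]
bit operations.
\end{theorem}
\begin{proof}
Let $H_k=p_d(x_1,\dots,x_k,0,\dots,0)$. It is the part of degree $d$ of $p^{[k]}$ when $k<n$, and of $p$ when $k=n$. Since $d$ is even, homogeneity and continuity show that $p^{[k]}\ge0$ if and only if $H_{k+1}\ge0$. So, as long as the earlier answers are correct, each call of Algorithm \ref{alg:adm} receives an admissible polynomial. If some $p^{[k]}$ takes a negative value, then so does $p_d$, and $p$ tends to $-\infty$ along a ray. The output is therefore correct unless one of the at most $n$ tests errs.

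Splitting each step of the program for $p$ into homogeneous parts gives programs of length $O(d^2L)$ for $p_d$ and the $p^{[k]}$. Moreover $\|p^{[k]}\|\le\|p\|$, so the integer $p^{[0]}$ can be computed modulo $2^{\lceil\tau\rceil+2}$. Each test costs $\prec L\tau(d-1)^{2n}$ bit operations, and the bound follows.
\end{proof}

\subsection{Applications to non-negativity and convexity}
\begin{corollary}
Let $p$ be as in Theorem \ref{thm:main}. With error probability at most $1/3$, the non-negativity of $p$ can be decided in $\prec L\tau(d-1)^{2n}$ bit operations, and its convexity in $\prec L\tau(d-1)^{4n}$ bit operations.
\end{corollary}
\begin{proof}
For the first claim, test non-negativity in Step 3 of Algorithm \ref{alg:main}. For the second, $p$ is convex if and only if $y^{\mathsf T}\nabla^2p(x)\,y$ is non-negative. This polynomial has $2n$ variables and degree at most $d$, with bit size $\prec\tau$ and evaluation cost $\prec L$.
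\end{proof}

\section*{Conclusions and Discussion}

Lower-boundedness is a sign condition on the branches of a tangency curve. With a fixed gauge, this gives a Sturm criterion valid for every polynomial. With a random gauge, it gives an algorithm whose bit complexity is quadratic in the B\'ezout number.

The quadratic algorithm is Monte Carlo, because it does not certify regularity or the completeness of the computed parametrizations. We do not know whether a deterministic algorithm can reach the same exponent. Unlike those of \cite{Saf,GS}, our algorithms do not compute the infimum when it is finite. We have not optimized the polynomial factors in $n$ and $d$, and we have not implemented the algorithms.

\begin{thebibliography}{99}

\bibitem{BPR} S.~Basu, R.~Pollack, and M.-F.~Roy, \emph{Algorithms in real algebraic geometry}, 2nd ed., Springer, 2006.

\bibitem{Ber} S.~J.~Berkowitz, \emph{On computing the determinant in small parallel time using a small number of processors}, Inform. Process. Lett. \textbf{18} (1984), 147--150.

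\bibitem{BGS} J.~Berthomieu, E.~Gillot, and M.~Safey El Din, \emph{Computing points in connected components defined by a real inequation: algorithms, complexity and implementations, Part I}, arXiv:2605.18110 (2026).

\bibitem{BG} E.~Bombieri and W.~Gubler, \emph{Heights in Diophantine geometry}, Cambridge University Press, 2006.

\bibitem{BS} C.~Brand and M.~Sagraloff, \emph{On the complexity of solving zero-dimensional polynomial systems via projection}, Proc. ISSAC 2016.

\bibitem{CLO} D.~Cox, J.~Little, and D.~O'Shea, \emph{Using algebraic geometry}, 2nd ed., Springer, 2005.

\bibitem{Ded} J.-P.~Dedieu, \emph{Estimations for the separation number of a polynomial system}, J. Symbolic Comput. \textbf{24} (1997), 683--693.

\bibitem{GLS} M.~Giusti, G.~Lecerf, and B.~Salvy, \emph{A Gr\"obner free alternative for polynomial system solving}, J. Complexity \textbf{17} (2001), 154--211.

\bibitem{GS} A.~Greuet and M.~Safey El Din, \emph{Probabilistic algorithm for polynomial optimization over a real algebraic set}, SIAM J. Optim. \textbf{24} (2014), 1313--1343.

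\bibitem{HJ} B.~Hanzon and D.~Jibetean, \emph{Global minimization of a multivariate polynomial using matrix methods}, J. Global Optim. \textbf{27} (2003), 1--23.

\bibitem{Hei} J.~Heintz, \emph{Definability and fast quantifier elimination in algebraically closed fields}, Theoret. Comput. Sci. \textbf{24} (1983), 239--277.

\bibitem{JPS} G.~Jeronimo, D.~Perrucci, and J.~Sabia, \emph{On sign conditions over real multivariate polynomials}, Discrete Comput. Geom. \textbf{44} (2010), 195--222.

\bibitem{KS} A.~Kobel and M.~Sagraloff, \emph{Fast approximate polynomial multipoint evaluation and applications}, arXiv:1304.8069.

\bibitem{MSW} K.~Mehlhorn, M.~Sagraloff, and P.~Wang, \emph{From approximate factorization to root isolation with application to cylindrical algebraic decomposition}, J. Symbolic Comput. \textbf{66} (2015), 34--69.

\bibitem{NV} Nguyen Hong Duc and Vu Trung Hieu, \emph{Deciding lower-boundedness of polynomials}, arXiv:2511.22807 (2025).

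\bibitem{Pan} V.~Y.~Pan, \emph{Univariate polynomials: nearly optimal algorithms for numerical factorization and root-finding}, J. Symbolic Comput. \textbf{33} (2002), 701--733.

\bibitem{Pham} T.-S.~Ph\d{a}m, \emph{Tangencies and polynomial optimization}, Math. Program. \textbf{199} (2023); arXiv:1902.06041.

\bibitem{Saf} M.~Safey El Din, \emph{Computing the global optimum of a multivariate polynomial over the reals}, Proc. ISSAC 2008.

\bibitem{SS} M.~Safey El Din and \'E.~Schost, \emph{Bit complexity for multi-homogeneous polynomial system solving: application to polynomial minimization}, J. Symbolic Comput. \textbf{87} (2018), 176--206; numbering as in arXiv:1605.07433.

\bibitem{SM} M.~Sagraloff and K.~Mehlhorn, \emph{Computing real roots of real polynomials}, J. Symbolic Comput. \textbf{73} (2016), 46--86.

\bibitem{Schw} M.~Schweighofer, \emph{Global optimization of polynomials using gradient tentacles and sums of squares}, SIAM J. Optim. \textbf{17} (2006), 920--942.

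\bibitem{Som} M.~Sombra, \emph{The height of the mixed sparse resultant}, Amer. J. Math. \textbf{126} (2004), 1253--1260; numbering as in arXiv:math/0211449.

\bibitem{Sza} Z.~Szafraniec, \emph{On the number of branches of a $1$-dimensional semianalytic set}, Kodai Math. J. \textbf{11} (1988), 78--85.

\end{thebibliography}

\end{document}
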